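\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spn}[1]{\mathbf{span}(#1)}
\newcommand{\vopt}{\hat v_{best}}
\newcommand{\nx}[1]{\|#1\|_\xi}

\title{Why are the Temporal Difference and Bellman Residual solutions
oblique projections? A proof from two identities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{scherrer} that the Temporal Difference
(TD) fixed point and the Bellman Residual (BR) minimizer are oblique
projections of the value function, together with the error bound that
comes with it. We obtain the theorem by reading one orthogonality condition
in several ways, without solving for any weight vector. We then obtain the
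bound by minimizing the two sides of $\|d+ts\|=\|s+td\|$, which holds for
vectors $d$ and $s$ of equal length. This replaces the appeal to Kato's
theorem on the norm of a projection. It also gives the error exactly, so
that the bound and its tightness follow from the same step.
\end{abstract}

\section*{Introduction}

We study two ways of fitting a linear approximation to the value of a
policy in a Markov Decision Process (MDP): the \textbf{TD fixed point} and
the \textbf{BR minimizer}. The main theorem of
\citet[Proposition~2]{scherrer} says that both solve a projected Bellman
equation, and that the solution of any such equation is an oblique
projection of the true value. Its companion (Proposition~3 there) bounds the
approximation error. We give short proofs of both statements in their full
generality, using only elementary linear algebra.

Section~\ref{framework} fixes the notation. Section~\ref{example} uses a
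two-state example to settle how the theorem should be read in singular
cases. Section~\ref{main} contains the proofs, followed by a comparison with
earlier arguments and an account of the ideas we borrow.

\section{Framework and Notations}
\label{framework}

\paragraph{The model}
A fixed policy on $N$ states gives a stochastic matrix $P$ and a
\textbf{reward} $r\in\R^N$. For a \textbf{discount factor} $0<\gamma<1$, put
$L=I-\gamma P$. The \textbf{Bellman operator} is $\T u=r+\gamma Pu$, and
the \textbf{value} $v$ is its unique fixed point, so that $r=Lv$.

\paragraph{Approximation scheme}
The \textbf{feature} matrix $\Phi$ has size $N\times m$ and rank $m\ge1$,
and $S=\spn{\Phi}$ is its column space. A prime denotes transposition and
$\sigma$ the spectral radius. Given a distribution $\xi>0$ on the states,
let $\Xi=\mathrm{diag}(\xi)$ and $\nx{u}^2=u'\Xi u$. We also write
$\nx{\cdot}$ for the induced operator norm. The point of $S$ closest to $v$
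in this norm is $\vopt$.

\paragraph{Projections}
Let $Y$ be an $N\times m$ matrix with $Y'\Phi$ invertible. The
\textbf{oblique projection} onto $S$ orthogonally to $\spn{Y}$ is
$\Pi_Y=\Phi(Y'\Phi)^{-1}Y'$. As the name says, for $u\in S$ and $y\in\R^N$,
\begin{equation}
\label{def}
u=\Pi_Y\,y \quad\Longleftrightarrow\quad Y'(y-u)=0 .
\end{equation}
Indeed, for $u=\Phi w$ both sides mean $Y'\Phi w=Y'y$. The $\xi$-orthogonal
projection onto $S$ is $\Pi=\Pi_{\Xi\Phi}$.

\paragraph{The two methods}
TD seeks $u\in S$ with $u=\Pi\T u$. BR seeks $u\in S$ minimizing
$\nx{\T u-u}$.

\section{A simple example}
\label{example}

Example~1 of \citet{scherrer} has
\[
P=\begin{pmatrix}0&1\\0&1\end{pmatrix},\qquad
\Phi=\begin{pmatrix}1\\2\end{pmatrix},\qquad
\xi=(\tfrac12,\tfrac12),\qquad\text{hence}\qquad
\Phi'\Xi L\Phi=\frac{5-6\gamma}{2}.
\]
At $\gamma=5/6$ the TD system is singular, as observed there. The projection
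$\Pi_{\Xi L\Phi}$, which the theorem attaches to BR, is then undefined as
well, because $(\Xi L\Phi)'\Phi=0$. Yet BR always has a unique minimizer,
since $L\Phi$ has rank $m$.

To cover this case too, when $X'\Phi$ is singular we read the
\textbf{projected equation} $u=\Pi_X\T u$ through \eqref{def}, that is, as
``$u\in S$ and $X'(\T u-u)=0$''. We say that \emph{the} solution exists when
there is exactly one. Neither convention weakens the original statement,
whose proof inverts both $X'\Phi$ and $X'L\Phi$.

\section{The oblique projection view from two identities}
\label{main}

The first identity expresses the residual in terms of the error. Since
$r=Lv$, every $u\in\R^N$ satisfies
\begin{equation}
\label{residual}
\T u-u=L(v-u).
\end{equation}

\begin{proposition}[{\citealp[Proposition~2]{scherrer}}]
\label{mainprop}
(1) The TD fixed points and the BR minimizer are the solutions of
$u=\Pi_X\T u$ for $X=X_{TD}=\Xi\Phi$ and $X=X_{BR}=\Xi L\Phi$, respectively.
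(2) For any $N\times m$ matrix $X$, the solution $\hat v_X$ of this equation
exists if and only if $\Pi_{L'X}$ is defined, and then
$\hat v_X=\Pi_{L'X}\,v$.
\end{proposition}

\begin{proof}
By \eqref{def} and \eqref{residual}, the projected equation says that
$u\in S$ and
\begin{equation}
\label{key}
X'L(v-u)=0 .
\end{equation}
This square system has a unique solution exactly when its matrix
$(L'X)'\Phi$ is invertible, and by \eqref{def} it then reads
$u=\Pi_{L'X}\,v$. This is (2).

For (1), the TD case is the definition of $\Pi$. A point $u\in S$ minimizes
$\nx{\T u-u}=\nx{Lv-Lu}$ exactly when $Lv-Lu$ is $\xi$-orthogonal to
$\spn{L\Phi}$, which is \eqref{key} with $X=\Xi L\Phi$.
\end{proof}

We turn to the error. The second identity is
\begin{equation}
\label{swap}
\nx{d+ts}=\nx{s+td}\qquad\text{whenever }\nx{s}=\nx{d}\text{ and }t\in\R .
\end{equation}
It holds because both sides have square $(1+t^2)\nx{d}^2+2t\,d'\Xi s$.

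\begin{proposition}
\label{propbound}
Suppose that $\hat v_X$ exists. Let $\kappa(v)$ be the $\xi$-operator norm of
the restriction of $\Pi_{L'X}$ to $V=S+\R v$. Then
\begin{equation}
\label{exact}
\nx{v-\hat v_X}=\kappa(v)\,\nx{v-\vopt},
\end{equation}
and
\begin{equation}
\label{constant}
\kappa(v)\le\nx{\Pi_{L'X}}=\sqrt{\sigma(ABCB')},
\end{equation}
with the $m\times m$ matrices $A=\Phi'\Xi\Phi$, $B=(X'L\Phi)^{-1}$ and
$C=X'L\Xi^{-1}L'X$.
\end{proposition}

Substituting \eqref{constant} into \eqref{exact} gives Proposition~3 of
\citet{scherrer}.\footnote{The first transpose in $C$ is missing from the
statement there, but present in the proof.}

\begin{proof}
Write $Q=\Pi_{L'X}$ and $d=v-\hat v_X=v-Qv$. If $d=0$, then $v\in S$ and both
sides of \eqref{exact} vanish. Otherwise, minimize each side of \eqref{swap}
over all $t\in\R$ and all $s\in S$ with $\nx{s}=\nx{d}$.
\begin{itemize}
\item On the left, $d+ts$ runs through $d+S=v+S$. The minimum is therefore
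$\nx{v-\vopt}$.
\item On the right, since $V=S+\R d$ and $Q(s+td)=s$, the vector $s+td$ runs
through all $z\in V$ with $\nx{Qz}=\nx{d}$. The minimum is therefore
$\nx{d}/\kappa(v)$.
\end{itemize}
The two minima are equal, which is \eqref{exact}.

Restricting an operator does not increase its norm, so $\kappa(v)\le\nx{Q}$.
Finally, $\nx{Q}^2$ is the maximum of the Rayleigh quotient
$z'Q'\Xi Qz/z'\Xi z$, and $Q=\Phi BX'L$. Hence
\[
\nx{Q}^2=\sigma(\Xi^{-1}Q'\Xi Q)
=\sigma\big((\Xi^{-1}L'XB')(ABX'L)\big)=\sigma(ABCB'),
\]
because exchanging the two factors of a product preserves its nonzero
eigenvalues.
\end{proof}

Tightness can be read off \eqref{exact}. Take $r=Lv$, where $v$ is a vector
at which $Q$ attains its norm; then $\kappa(v)=\nx{Q}$. If $\nx{Q}>1$, this
$v$ lies outside $S$, so the errors are nonzero. If $\nx{Q}=1$, every reward
gives equality. Likewise, when $N=m+1$ we have $V=\R^N$ for every
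$v\notin S$, so the error ratio does not depend on the reward. This accounts
for the independence that \citet{scherrer} reports for the example of
Section~\ref{example}.

\medskip
Proposition~\ref{mainprop} has a forerunner in \citet{schoknecht}, who
described TD and BR as orthogonal projections for two different (semi)norms.
The proof of \citet{scherrer} passes to coordinates, solves for the weights,
rearranges a product of inverses, and matches the result with the closed
forms of $\Pi_{L'X}$ and of the BR weights. \citet{ciosek} also identifies
the projection from the closed form of the TD weights. None of these
computations is needed above. The principle we use instead is classical:
\eqref{key} is the Petrov--Galerkin orthogonality condition \citep{saad}.
Scherrer already points to that literature, and \citet{bertsekas} and
\citet{ciosek} discuss TD as a Galerkin method. The closest earlier
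derivation is that of \citet[Appendix~B]{yms}, who recover the oblique
projection for TD with generalized Bellman operators. For TD alone, our proof
of part (2) should be regarded as a compressed form of that argument rather
than a different one. Starting from \eqref{key} lets the same few lines also
handle a general $X$, BR and existence.

The larger saving is in Proposition~\ref{propbound}. Like \citet{xz} for
Galerkin methods, Scherrer factors the error as $(I-Q)(I-\Pi)v$ and invokes
the theorem $\|I-Q\|=\|Q\|$ for nontrivial projections \citep{kato}. He then
relies on \citet{yu} for a spectral lemma and for tightness. A second route,
used for TD by \citet{yu} and \citet{amortila}, bounds $\hat v_X-\vopt$ and
applies Pythagoras' theorem. It gives a constant of the form
$\sqrt{1+\|K\|^2}$ for an auxiliary operator $K$, which must still be
identified with $\nx{Q}$ to reach Scherrer's statement. Our proof factors
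no error and introduces no second operator. Since it produces an equality, no
matching lower bound has to be proved either.

The ingredients of this step also have a history. Identity \eqref{swap} is
the device of exchanging the lengths of two components, which underlies a
known short proof of Kato's theorem; see \citet{szyld} for a survey of proofs.
Equation \eqref{exact} could also be deduced by applying, inside $V$, the
classical formula for the norm of a projection as the cosecant of the angle
between its range and its kernel \citep[see][]{buckholtz}.
\citet{carstensen} has previously derived the best Petrov--Galerkin constant
without applying Kato's theorem. The last display of our proof is the
computation behind the lemma of \citet{yu}, carried out in place. What we add
is to apply \eqref{swap} directly to the error vector, where its two sides
are the two quantities to be compared.

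\section{Conclusion}

We have reproved the two main results of \citet{scherrer}. The projected
Bellman equation, the oblique projection of the value and the optimality
condition of BR are three readings of Equation~\eqref{key}. The error bound
and its tightness both follow from minimizing Equation~\eqref{swap}. The
proofs use the MDP only through \eqref{residual} and the invertibility of $L$.
They therefore apply unchanged to any affine operator on $\R^N$ with a unique
fixed point, including the operator of TD($\lambda$).

\end{document}
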